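\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{The possible shapes of the boundaries for selling at the ultimate
maximum in regime-switching models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

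\vspace{-1cm}

\begin{abstract}
We determine, up to uniform approximation, which curves are optimal boundaries
for selling at the ultimate maximum of a regime-switching geometric Brownian
motion whose drift is smaller than its squared volatility in every regime. With
positive drifts, these are the nonincreasing continuous curves in $[1,\infty)$
that end at $1$. A single negative drift removes the monotonicity constraint
entirely. In both statements the number of regimes and the parameters depend on
the curve and on the accuracy. Three regimes are enough for any prescribed number
of oscillations, and two are enough for a non-monotone boundary. On the other
hand, we prove that the two-regime example in which Liu and Privault numerically
observed non-monotonicity and crossing has monotone boundaries that do not cross.
Our constructions rest on an explicit formula for the boundaries in a large
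volatility limit.
\end{abstract}

\section{Introduction}

The problem of stopping a process near its ultimate maximum goes back to
Graversen, Peskir and Shiryaev \cite{gps} for Brownian motion. Du Toit and Peskir
\cite{dtp} solved the selling problem
\begin{equation}\label{problem}
\inf_{0\le\tau\le T}\E\left[\sup_{0\le r\le T}\frac{Y_r}{Y_\tau}\right],
\end{equation}
where $\tau$ ranges over stopping times, for a geometric Brownian motion $Y$ with
drift $\mu$ and volatility $\sigma$. One sells at once if $\mu\le0$, and at time
$T$ if $\mu\ge\sigma^2$. In between, one sells when the ratio of the running
maximum to the price reaches a continuous nonincreasing boundary. See \cite{ps}
for the general theory, and \cite{mpm} for a recent treatment of L\'evy models
with an exponential horizon, where the boundary is constant.

Liu and Privault \cite{lp1,lp2} studied \eqref{problem} for
\begin{equation}\label{model}
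dY_t=\mu(\beta_t)Y_t\,dt+\sigma(\beta_t)Y_t\,dB_t,
\end{equation}
where $\beta$ is an observable Markov chain on $\cM=\{1,\ldots,m\}$ with
generator $Q=[q_{j,i}]$, independent of the Brownian motion $B$, and
$\sigma(j)>0$. Let $(\cF_t)$ be the filtration of $(B,\beta)$, let
$\hat Y_{t,r}:=\max_{[t,r]}Y$, and for $a\ge1$ let
\[
V(t,a,j):=\inf_{t\le\tau\le T}
\E\bigg[\frac{(aY_t)\vee\hat Y_{t,T}}{Y_\tau}\;\Big|\;\beta_t=j\bigg],
\qquad
G(t,a,j):=\E\bigg[a\vee\frac{\hat Y_{t,T}}{Y_t}\;\Big|\;\beta_t=j\bigg].
\]
By Proposition~3.1 of \cite{lp1}, it is optimal to sell when
$(t,\hat Y_{0,t}/Y_t,\beta_t)$ enters $D:=\{V=G\}$. The boundary functions are
\[
b_D(t,j):=\inf\{a\ge1\ :\ (t,a,j)\in D\}.
\]
We call a model $(Q,\mu,\sigma)$ \emph{admissible} if
\begin{equation}\label{adm}
\mu(j)<\sigma^2(j),\qquad j\in\cM,
\end{equation}
and we only consider such models. In a regime where \eqref{adm} fails one never
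sells before $T$, cf.\ Lemmas~4.3 and 4.4 of \cite{lp1}.

When all drifts are nonnegative the boundaries are continuous and nonincreasing,
cf.\ Proposition~5.1 of \cite{lp1}. For drifts of mixed signs, both \cite{lp1}
and \cite{lp2} state that monotonicity may fail. The evidence is a two-regime
computation in Section~5 of \cite{lp2}, in which the boundary of the regime with
positive drift first rises and then falls, and crosses the other boundary. We are
not aware of any proof that a non-monotone boundary occurs in this problem.

In this paper we ask which curves can occur as $t\mapsto b_D(t,j)$. We first note
that the example of \cite{lp2} does not settle even the question of monotonicity:
we prove that, for every horizon, one of its boundaries is identically $1$ and
the other is nonincreasing. Nevertheless the phenomenon announced in \cite{lp2}
exists, in a much stronger form. If the number of regimes and the parameters are
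free, then \emph{every} continuous curve $b:[0,T]\to[1,\infty)$ with $b(T)=1$ is
a uniform limit of boundaries of irreducible models with exactly one negative
drift. Two regimes already allow a non-monotone boundary, and three regimes allow
arbitrarily many oscillations.

The mechanism is as follows. In a regime with negative drift, waiting costs at
least $|\mu(j)|G$ per unit of time, and it is rewarded by the chance of reaching
a better regime. A very volatile regime adds a large amount to $G$, while the
gain from waiting in it stays bounded. The cost and the reward can therefore be
tuned separately as functions of the remaining time. The resulting models have
large volatilities, and are not meant to be calibrated to data.

Non-monotone boundaries are known in other stopping problems, see e.g.\
\cite{samee}. Kruse and Strack \cite{ks} make a prescribed boundary optimal by
adding a time-dependent transfer to the payoff. Here, in contrast, the criterion
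\eqref{problem} is fixed and the dynamics are homogeneous in time.

\section{Main results}

We write $q_j:=-q_{j,j}$, and denote by $\cB$ the set of continuous functions
$b:[0,T]\to[1,\infty)$ with $b(T)=1$, with the uniform norm $\|\cdot\|$. The
first theorem lists the constraints on a boundary. The representation
\eqref{threshold} and the assertions on continuity in time and monotonicity for
nonnegative drifts appear in \cite{lp1}. We include proofs, since we need
arbitrary signs and the dependence on parameters.

\begin{theorem}\label{structure}
In every admissible model we have
\begin{equation}\label{threshold}
D=\{(t,a,j)\ :\ a\ge b_D(t,j)\},
\end{equation}
and $b_D(\cdot,j)\in\cB$ for all $j$. For fixed $m$, the map
$(Q,\mu,\sigma)\mapsto b_D(\cdot,j)\in\cB$ is continuous on the set of admissible
models. If no drift is negative, then $b_D(\cdot,j)$ is nonincreasing.
\end{theorem}

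Our main result is that, up to uniform approximation, there are no other
constraints.

\begin{theorem}\label{allcurves}
Let $b^1,\ldots,b^k\in\cB$ and $\varepsilon>0$.

\noindent $(i)$ There is an admissible model with irreducible generator, in which
exactly $k$ drifts are negative and all others are positive, such that
\begin{equation}\label{approx}
\mu(j)>0\quad\text{and}\quad\|b_D(\cdot,j)-b^j\|<\varepsilon,\qquad j=1,\ldots,k.
\end{equation}
$(ii)$ If $b^1,\ldots,b^k$ are nonincreasing, then \eqref{approx} also holds in
an admissible model with irreducible generator in which all drifts are positive.
\end{theorem}

The number of regimes in Theorem~\ref{allcurves} depends on the curves and on
$\varepsilon$. The next two theorems deal with $m=2$ and $m=3$.

\begin{theorem}\label{two}
Let $m=2$.

\noindent $(i)$ Consider an admissible model with $q_1>\mu(1)>0>\mu(2)$ and
\begin{equation}\label{criterion}
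|\mu(2)|\ge\frac{q_2\,\mu(1)}{q_1-\mu(1)}
\left(1+\frac{2\mu(1)+\sigma^2(1)}{2q_1}\right).
\end{equation}
Then, for every $T>0$, we have $b_D(\cdot,2)\equiv1$, and $b_D(\cdot,1)$ is
nonincreasing and greater than $1$ on $[0,T)$.

\noindent $(ii)$ For all $T>0$ and $A>1$ there is an admissible model with
irreducible generator and $\mu(1)>0>\mu(2)$ such that $b_D(t,2)=1$ for all
$t\in[0,T/2]$, and $b_D(t,2)>A$ for some $t\in(T/2,T)$.
\end{theorem}

\begin{theorem}\label{three}
Let $m=3$, $\mu(1)=-1$, $\mu(2)=4$, and
\[
Q=\left[\begin{array}{rrr}-3&1&2\\0&-8&8\\4&0&-4\end{array}\right].
\]
$(i)$ Let $\mu(3)=0$, $N\ge1$, $A>1$ and $T=(N+1)\pi$. There are admissible
volatilities such that
\[
b_D(T-k\pi,1)>A\quad\text{and}\quad b_D\big(T-(k+1/2)\pi,1\big)=1,
\qquad k=1,\ldots,N.
\]
$(ii)$ There are $T>0$, $\mu(3)>0$ and admissible volatilities such that
$b_D(\cdot,3)$ is not monotone.
\end{theorem}

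The value of $T$ in Theorem~\ref{three} plays no role, since multiplying $Q$,
$\mu$ and $\sigma^2$ by a common constant is a linear change of time. We do not
know whether, for $m=2$, the boundary of a regime with \emph{positive} drift can
fail to be monotone.

All our constructions use the following limit. A \emph{limit model} is a triple
$(Q,\mu,v)$, where $v\in[0,\infty)^m$. Let $\cH:=\{j:v_j>0\}$ be the set of its
volatile regimes, and let $\theta:=\inf\{r\ge0:\beta_r\in\cH\}$. Define the
vector $\gamma(s)\in[0,\infty)^m$ by
\begin{equation}\label{gamma}
\gamma'=(Q+\diag\mu)\gamma+v,\qquad\gamma(0)=0,
\end{equation}
and set
\begin{align}
U_j(s)&:=\sup_{\tau\le s}\E\left[\int_0^{\tau\wedge\theta}
\mu(\beta_r)\gamma_{\beta_r}(s-r)\,dr\;\Big|\;\beta_0=j\right],\label{U}\\
\psi_j(s)&:=\mu(j)\gamma_j(s)+\sum_{i\ne j}q_{j,i}U_i(s),\label{psi}
\end{align}
where $\tau$ ranges over the stopping times of the chain. We have $U_j=0$ for
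$j\in\cH$, and dynamic programming at the first jump gives
\begin{equation}\label{Urec}
U_j(s)=\max_{0\le w\le s}\int_0^w e^{-q_jr}\psi_j(s-r)\,dr,\qquad j\notin\cH.
\end{equation}

\begin{theorem}\label{limit}
Let $(Q,\mu,v)$ be a limit model. Let $(Q,\mu^\lambda,\sigma^\lambda)$ be
admissible models with boundaries $b_D^\lambda$ such that, as $\lambda\to\infty$,
\[
\mu^\lambda\to\mu,\qquad
\sigma^\lambda(i)^2=2\lambda v_i\ \text{ for } i\in\cH,\qquad
\sigma^\lambda(i)=O(1)\ \text{ for } i\notin\cH.
\]
Then for every $j\in\cH$ we have, uniformly in $s\in[0,T]$,
\begin{equation}\label{formula}
\lim_{\lambda\to\infty}b_D^\lambda(T-s,j)=c_j(s):=1+\frac{\psi_j(s)^+}{v_j}.
\end{equation}
If in addition $\psi_j(s)<0$, then $b_D^\lambda(T-s,j)=1$ for all large
$\lambda$.
\end{theorem}

Theorems~\ref{structure} and \ref{limit} are proved in Sections~\ref{s3} and
\ref{s4}, and the remaining theorems in Sections~\ref{s5} and \ref{s6}.
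Section~\ref{s7} contains examples, including that of \cite{lp2}.

\section{Proof of Theorem~\ref{structure}}\label{s3}

We work with the remaining time $s=T-t$, and write $\mu_j,\sigma_j$ for
$\mu(j),\sigma(j)$. Under $\P_j$ we have $Y_0=1$ and $\beta_0=j$. Let
$\hat Y_r:=\hat Y_{0,r}$, $X^a_r:=(a\vee\hat Y_r)/Y_r$, $b_j(s):=b_D(T-s,j)$, and
\begin{gather*}
g_j(s,a):=\E_j[a\vee\hat Y_s],\qquad p_j(s,a):=\P_j(\hat Y_s\le a),\\
u_j(s,a):=(G-V)(T-s,a,j)
=\sup_{\tau\le s}\E_j\big[(a\vee\hat Y_s)(1-1/Y_\tau)\big]\ge0,\\
h_j(s,a):=\sigma_j^2\,a\,p_j(s,a)-\mu_jg_j(s,a),\qquad
f_j:=\sum_{i\ne j}q_{j,i}u_i-h_j.
\end{gather*}
With $\mu^*:=\max_i\mu_i^+$, the process $e^{-\mu^*r}Y_r$ is a positive
supermartingale. Hence $a\,\P_j(\hat Y_T>a)\le e^{\mu^*T}$, and
\begin{equation}\label{hlower}
h_j(s,a)\ge\sigma_j^2\big(a-e^{\mu^*T}\big)-\mu_j^+\big(a+g_j(T,1)\big),
\qquad s\le T.
\end{equation}
We need three lemmas. Part $(a)$ of the first one corresponds to Lemma~4.3 and
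(4.9) of \cite{lp1}. Our derivation does not use the smoothness of $G$.

\begin{lemma}\label{basic}
$(a)$ We have
\begin{equation}\label{lagrange}
u_j(s,a)=\sup_{\tau\le s}\E_j\left[-\int_0^\tau h_{\beta_r}(s-r,X_r^a)\,dr\right].
\end{equation}
$(b)$ As functions of $a$, $h_j$ is strictly increasing, $u_j$ is nonincreasing
and $f_j$ is strictly decreasing. In particular $-h_j\le\mu_j^+g_j(T,1)$.

\noindent $(c)$ The functions $g_j$ and $u_j$ are jointly continuous in
$(s,a,Q,\mu,\sigma)$. So are $p_j$, $h_j$ and $f_j$ for $(s,a)\ne(0,1)$.
\end{lemma}

\begin{Proof}
$(a)$ Let $Z:=a\vee\hat Y_s$. By It\^o's formula,
\[
\frac1{Y_\tau}-1=\int_0^\tau\frac{\sigma^2(\beta_r)-\mu(\beta_r)}{Y_r}\,dr
-\int_0^\tau\frac{\sigma(\beta_r)}{Y_r}\,dB_r.
\]
Given $\beta$, the Malliavin derivative of $Z$ with respect to $B$ is
$\nabla_rZ=\sigma(\beta_r)\hat Y_{r,s}\ind_{\{\hat Y_{r,s}>a\vee\hat Y_r\}}$. The
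duality formula, cf.\ \S1.3 and \S2.1 of \cite{nualart}, then gives
\[
\E_j\left[Z\Big(\frac1{Y_\tau}-1\Big)\right]
=\E_j\left[\int_0^\tau
\frac{(\sigma^2(\beta_r)-\mu(\beta_r))Z-\sigma(\beta_r)\nabla_rZ}{Y_r}\,dr\right].
\]
By the Markov property, $\E_j[Z\mid\cF_r]=Y_rg_{\beta_r}$ and
$\E_j[\nabla_rZ\mid\cF_r]=\sigma(\beta_r)Y_r(g_{\beta_r}-X^a_rp_{\beta_r})$, with
all functions evaluated at $(s-r,X^a_r)$. This yields \eqref{lagrange}.

$(b)$ Given $\beta$, the law of $\log Y$ on $[0,s]$ is equivalent to that of a
deterministically time-changed Brownian motion. Hence $p_j(s,a)>0$ for $a>1$, and
$\hat Y_s$ has no atom for $s>0$. For $a<a'$ we have
$g_j(s,a')-g_j(s,a)=\int_a^{a'}p_j(s,y)\,dy$, so that by \eqref{adm}
\[
h_j(s,a')-h_j(s,a)\ge(\sigma_j^2-\mu_j^+)(a'-a)\,p_j(s,a')>0.
\]
The other claims follow from \eqref{lagrange}, as $X^a_r$ is nondecreasing in
$a$.

$(c)$ Consider a convergent sequence of parameters. Use one Brownian motion for
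all models, and build all chains by uniformization from one marked Poisson
process. This enlargement of the filtration does not change $u_j$, because
$(X^a,\beta)$ remains Markov. The chains agree with the limiting chain on $[0,T]$
with probability tending to $1$. Thus $Y$, $1/Y$ and $\hat Y$ converge uniformly
on $[0,T]$ in probability, and their suprema are bounded in every $L^p$. It
follows that $(a\vee\hat Y_s)(1-1/Y_{r\wedge s})$ converges in $L^1$ for the
uniform norm in $r$, which gives the continuity of $u_j$. That of $g_j$ is clear,
and that of $p_j$ follows from $\P_j(\hat Y_s=a)=0$ for $(s,a)\ne(0,1)$.
\end{Proof}

For fixed $j$, let $\xi$ denote the process $X^a$ with the constant coefficients
$\mu_j,\sigma_j$. It is reflected at $1$ and has generator
\[
L_j=\frac{\sigma_j^2}{2}\,\partial_a\big(a^2\partial_a\big)-\mu_j\,a\,\partial_a.
\]
We apply dynamic programming to \eqref{lagrange} at the minimum of the first jump
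time of $\beta$ and a Brownian stopping time $\rho\le s$. After integrating out
the jump, we get
\begin{equation}\label{dp}
u_j(s,a)=\sup_\tau\E\left[\int_0^{\tau\wedge\rho}e^{-q_jr}f_j(s-r,\xi_r)\,dr
+e^{-q_j\rho}u_j(s-\rho,\xi_\rho)\ind_{\{\tau\ge\rho\}}\right],
\end{equation}
where $\tau$ ranges over Brownian stopping times. For $\rho=s$ the last term
vanishes.

A \emph{barrier} is a $C^1$ function $\phi\ge0$ on $[0,S]\times[1,\infty)$,
$S\le T$, with bounded support, such that $\partial_a\phi$ is Lipschitz and
$\partial_a\phi(\cdot,1)=0$. We set
\[
\cR_j\phi:=(L_j-\partial_s-q_j)\phi+f_j.
\]

\begin{lemma}\label{tests}
$(a)$ If $s>0$ and $f_j(s,a)>0$, then $b_j(s)>a$.

\noindent $(b)$ For $0<\eta\le s$ we have
\[
u_j(s,1)\le\max_{0\le w\le\eta}\left(\int_0^we^{-q_jr}f_j(s-r,1)\,dr
+u_j(s-\eta,1)\ind_{\{w=\eta\}}\right).
\]
$(c)$ Let $\phi$ be a barrier. If $\cR_j\phi\le0$ a.e., then $u_j\le\phi$. If
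$\phi(0,\cdot)=0$ and $\cR_j\phi\ge0$ a.e.\ on $\{\phi>0\}$, then $u_j\ge\phi$.
\end{lemma}

\begin{Proof}
For $(a)$, stopping in \eqref{dp} on leaving a neighbourhood where $f_j>0$ gives
$u_j(s,a)>0$, and $u_j(s,\cdot)$ is continuous and nonincreasing. For $(b)$, take
$\rho=\eta$ and use Lemma~\ref{basic}$(b)$. For $(c)$, since $\xi_r$ has a
density for $r>0$, It\^o's formula extends to barriers by mollification and gives
\[
\E\int_0^\tau e^{-q_jr}f_j(s-r,\xi_r)\,dr
=\phi(s,a)-\E\big[e^{-q_j\tau}\phi(s-\tau,\xi_\tau)\big]
+\E\int_0^\tau e^{-q_jr}\cR_j\phi(s-r,\xi_r)\,dr
\]
for $\tau\le s$. The upper bound follows from \eqref{dp} with $\rho=s$. For the
lower bound, take the first time $\tau$ at which $\phi(s-\tau,\xi_\tau)=0$.
\end{Proof}

In the rest of this section $\cK$ is a compact set of admissible models, and all
constants are uniform over $\cK$.

\begin{lemma}\label{bounds}
The functions $b_j$ are uniformly bounded on $[0,T]$. For every $\eta>0$ there is
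$s_0>0$ such that $b_j\le e^{2\eta}$ on $[0,s_0]$.
\end{lemma}

\begin{Proof}
By Lemma~\ref{basic} we have $f_j\le C$ for some $C>0$. Let $\chi\ge0$ be smooth,
equal to $1$ on $[0,1]$ and to $0$ on $[e^\eta,\infty)$, and let
$\phi(s,a):=Cs\chi(a/K)$ with $K\ge1$. For $a\le K$ we have
$\cR_j\phi\le-C+f_j\le0$. For $a>K$ we have
\[
\cR_j\phi(s,a)\le C's+f_j(s,K),
\]
where $C'$ does not depend on $K$. By \eqref{hlower} and \eqref{adm}, the right
hand side is negative on $[0,T]$ when $K$ is large. When $K=e^\eta$ it is
negative on some interval $[0,s_0]$, by continuity and because
$f_j(0,K)=-(\sigma_j^2-\mu_j)K<0$. In each case Lemma~\ref{tests}$(c)$ gives
$b_j\le Ke^\eta$ on the interval considered.
\end{Proof}

We can now prove Theorem~\ref{structure}. Relation \eqref{threshold} follows from
Lemma~\ref{basic}$(b)$--$(c)$, and $b_j(0)=1$. If no drift is negative, then
every $h_i$ is nonincreasing in $s$. By \eqref{lagrange}, $u_j$ and $b_j$ are
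then nondecreasing in $s$.

It remains to show that $b_j(s)$ is uniformly continuous on $[0,T]\times\cK$. As
in De Angelis and Stabile \cite{das}, we compare the effect of a perturbation
with that of a shift in space, both being controlled by the expected stopping
time. Fix $\eta>0$, and take two points of $[0,T]\times\cK$. We mark with primes
the objects attached to the second point, and write $o(1)$ for deterministic
bounds that tend to $0$ with the distance between the points. By symmetry and
Lemma~\ref{bounds}, it suffices to show that
\begin{equation}\label{shift}
u_j'(s',e^{-\eta}a)\ge u_j(s,a),\qquad e^{3\eta}\le a<b_j(s),
\end{equation}
when this distance is small, since \eqref{shift} implies
$b'_j(s')\ge e^{-3\eta}b_j(s)$.

Let $\ell_r:=-\sigma_jB_r+(\sigma_j^2/2-\mu_j)r$ and
$\rho:=\inf\{r:|\ell_r|=\eta\}\wedge s\wedge s'$. As
$\ell'_r-(\sigma'_j/\sigma_j)\ell_r$ is deterministic and $o(1)$, we may assume
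that $|\ell'-\ell|\le\eta/2$ on $[0,\rho]$. Start $\xi$ at $a$ and $\xi'$ at
$e^{-\eta}a$. Neither is reflected before $\rho$, and on $[0,\rho]$ we have
\[
e^{2\eta}\le\xi_r=ae^{\ell_r}\le C,\qquad
e^{\eta/2}\le\xi'_r=ae^{\ell'_r-\eta}\le e^{-\eta/2}\xi_r.
\]
By the strict monotonicity and the continuity of $f_j$, and by compactness, there
is $\delta>0$ such that, for points close enough,
\[
e^{-q'_jr}f'_j(s'-r,\xi'_r)-e^{-q_jr}f_j(s-r,\xi_r)\ge\delta,\qquad r\le\rho.
\]
Moreover,
\[
e^{-q'_j\rho}u'_j(s'-\rho,\xi'_\rho)-e^{-q_j\rho}u_j(s-\rho,\xi_\rho)
\ge-o(1)\ind_{\{|\ell_\rho|=\eta\}}.
\]
Indeed, the lower bound $-o(1)$ follows from Lemma~\ref{basic}. If
$|\ell_\rho|<\eta$, then $s-\rho\le|s-s'|\le s_0$, so that
$u_j(s-\rho,\xi_\rho)=0$ by Lemma~\ref{bounds}. Finally, It\^o's formula gives
\[
\eta^2\,\P(\tau\ge\rho,\ |\ell_\rho|=\eta)\le\E[\ell^2_{\tau\wedge\rho}]
\le C\,\E[\tau\wedge\rho].
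\]
Hence, for every $\tau$, the expectation in \eqref{dp} for the second point
exceeds that for the first by at least $(\delta-o(1))\E[\tau\wedge\rho]\ge0$.
This proves \eqref{shift}. \hfill$\square$

\section{Proof of Theorem~\ref{limit}}\label{s4}

Here the notation of Section~\ref{s3} refers to the model
$(Q,\mu^\lambda,\sigma^\lambda)$, except that $\mu$ is the limiting drift.
Constants do not depend on $\lambda$, which is large, and estimates are uniform
in $s\in[0,T]$ unless stated otherwise. We start with two lemmas.

\begin{lemma}\label{gp}
For all $i\in\cM$ we have $|g_i(s,a)-\lambda\gamma_i(s)|\le a+o(\lambda)$. For
$j\in\cH$ and $s_1\in(0,T]$ we have, uniformly in $a\ge1$,
\begin{equation}\label{pareto}
p_j(s,a)\ge1-\frac1a-o(1)\ \text{ on } [0,T],\qquad
p_j(s,a)=1-\frac1a+o(1)\ \text{ on } [s_1,T].
\end{equation}
\end{lemma}

\begin{Proof}
Let $X:=X^1$. We apply It\^o's formula to $\hat Y-Y\log(\hat Y/Y)$, a functional
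of Az\'ema--Yor type \cite{ay}, whose derivative with respect to $\hat Y$
vanishes on $\{Y=\hat Y\}$. This gives
\begin{align*}
g_i(s,1)={}&1+\frac12\E_i\int_0^sY_r\,\sigma^\lambda(\beta_r)^2\,dr\\
&+\E_i[Y_s\log X_s]+\E_i\int_0^s\mu^\lambda(\beta_r)Y_r(1-\log X_r)\,dr.
\end{align*}
For any vector $x$ we have
$\E_i[Y_rx_{\beta_r}]=(e^{r(Q+\diag\mu^\lambda)}x)_i$, so the first line equals
$\lambda\gamma_i(s)+o(\lambda)$. From $\log y\le y/\lambda+\log\lambda$ we get
\[
0\le\E_i[Y_r\log X_r]\le g_i(T,1)/\lambda+C\log\lambda.
\]
Taking $s=T$ shows that $g_i(T,1)=O(\lambda)$, and hence the second line is
$O(\log\lambda)$. The first claim follows, as $0\le g_i(s,a)-g_i(s,1)\le a$.

Let $j\in\cH$ and $r_\lambda:=\lambda^{-1/2}$. With probability tending to $1$
the chain does not jump before $r_\lambda$. Until then
$Y_r=e^{\mu^\lambda_jr}Z_{2\lambda v_jr}$, where $Z_t=e^{W_t-t/2}$ for a Brownian
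motion $W$. As $Z_t\to0$ and $\P(\sup Z>a)=1/a$, we see that $Y_{r_\lambda}\to0$
in probability and that $\P_j(\hat Y_{r_\lambda}\le a)\to1-1/a$. The ratios
$\hat Y_{r_\lambda,T}/Y_{r_\lambda}$ are tight, by the maximal inequality used
for \eqref{hlower}. Thus $p_j(s,a)\to1-1/a$ for each $s\in(0,T]$. The convergence
is uniform in $a$ because the limit is a continuous distribution function. Since
$p_j$ is nonincreasing in $s$, this proves \eqref{pareto}.
\end{Proof}

Our barriers are built from the function
\[
\Phi(c,a):=\int_a^\infty\frac{(y-1)(c-y)^+}{y^2}\,dy,
\qquad c\in\mathbb{R},\quad a\ge1,
\]
which is positive exactly when $a<c$. We have
$a^2\partial_a\Phi=-(a-1)(c-a)^+$. Hence, for a fixed $c\in C^1([0,T])$, the
function $\phi(s,a):=\Phi(c(s),a)$ is a barrier, and for $j\in\cH$
\begin{equation}\label{RPhi}
\cR_j\phi(s,a)=f_j(s,a)
+\Big(\lambda v_j\big(2a-1-c(s)\big)+O(1)\Big)\ind_{\{a<c(s)\}}\qquad\text{a.e.}
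\end{equation}

\begin{lemma}\label{ulimit}
For $j\in\cH$ we have $u_j\le C$. For all $i\in\cM$ we have
$|u_i(s,a)-\lambda U_i(s)|\le Ca+o(\lambda)$.
\end{lemma}

\begin{Proof}
Lemmas~\ref{basic} and \ref{gp} give $-h_i\le C\lambda$, hence $u_i\le CT\lambda$,
for all $i$. For $j\in\cH$, \eqref{hlower} then yields
\[
f_j(s,a)\le C_1\lambda+C_1a-2\lambda v_ja.
\]
Take in \eqref{RPhi} a constant $c>\max(1,C_1/v_j)$. For $a<c$ we get
$\cR_j\phi\le\lambda(C_1-v_jc)+O(1)<0$. For $a>c$ we get
$\cR_j\phi\le f_j(s,c)<0$. By Lemma~\ref{tests}$(c)$, $u_j\le\Phi(c,1)$. This
proves both claims for the regimes in $\cH$.

For $i\notin\cH$, dynamic programming at $\theta\wedge s$ now gives
\[
u_i(s,a)=\sup_{\tau\le s}\E_i\left[-\int_0^{\tau\wedge\theta}
h_{\beta_r}(s-r,X^a_r)\,dr\right]+O(1).
\]
The volatilities are bounded outside $\cH$. Therefore
$\E_i[\sup_{r\le\theta\wedge T}X^a_r]\le Ca$, and by Lemma~\ref{gp} we have
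$|h_l(s,x)+\lambda\mu_l\gamma_l(s)|\le Cx+o(\lambda)$ for $l\notin\cH$. So we may
replace $-h_l$ with $\lambda\mu_l\gamma_l$ at a cost of $Ca+o(\lambda)$. The
resulting supremum is $\lambda U_i(s)$, since conditioning on $B$ shows that
observing $B$ does not increase the value in \eqref{U}.
\end{Proof}

We turn to the proof of Theorem~\ref{limit}. Fix $j\in\cH$. The functions $U_i$
are uniform limits of continuous functions, so $\psi_j$ and $c_j$ are continuous,
and $c_j(0)=1$. By the two lemmas, uniformly for bounded $a$,
\begin{equation}\label{flimit}
f_j(s,a)/\lambda=\psi_j(s)-2v_j\,a\,p_j(s,a)+o(1).
\end{equation}
Thus \eqref{RPhi} becomes
\begin{equation}\label{inside}
\frac{\cR_j\phi(s,a)}{\lambda v_j}
=1+\frac{\psi_j(s)}{v_j}-c(s)+2a\Big(1-\frac1a-p_j(s,a)\Big)+o(1),
\qquad a<c(s).
\end{equation}
Let $\varepsilon>0$.

\medskip\noindent
$(i)$ Choose $c\in C^1$ with $c_j+\varepsilon\le c\le c_j+2\varepsilon$. By
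\eqref{pareto}, the expression \eqref{inside} is at most $-\varepsilon+o(1)$. For
$a>c(s)$, \eqref{pareto} and \eqref{flimit} give
\[
\frac{\cR_j\phi(s,a)}{\lambda v_j}\le\frac{f_j(s,c(s))}{\lambda v_j}
\le(c_j(s)-1)-2(c(s)-1)+o(1)\le-2\varepsilon+o(1).
\]
Hence $u_j\le\phi$ and $b_j\le c_j+2\varepsilon$ for large $\lambda$.

\medskip\noindent
$(ii)$ Choose $c\in C^1$ with $c_j-2\varepsilon\le c\le c_j-\varepsilon$. Then
$c<1$, and so $\phi=0$, on some interval $[0,s_1]$ with $s_1>0$. On
$\{\phi>0\}$ we have $s>s_1$ and $c_j(s)>1$, hence $c_j(s)=1+\psi_j(s)/v_j$. By
\eqref{pareto}, the expression \eqref{inside} is at least $\varepsilon-o(1)$
there. Hence $u_j\ge\phi$ and $b_j\ge c_j-2\varepsilon$ for large $\lambda$.

\medskip\noindent
Steps $(i)$ and $(ii)$ prove \eqref{formula}. They also show that
\begin{equation}\label{uPhi}
\lim_{\lambda\to\infty}u_j(s,a)=\Phi(c_j(s),a),\qquad j\in\cH,
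\end{equation}
uniformly on $[0,T]\times[1,\infty)$.

\medskip\noindent
$(iii)$ If $\psi_j(s)<0$ then $s>0$, and by \eqref{flimit} there are $\delta>0$
and $\eta\in(0,s)$ such that $f_j(\cdot,1)\le-\delta\lambda$ on $[s-\eta,s]$ for
large $\lambda$. Since $u_j\le C$, Lemma~\ref{tests}$(b)$ gives $u_j(s,1)=0$,
that is $b_j(s)=1$, for large $\lambda$. \hfill$\square$

\section{Proof of Theorem~\ref{allcurves}}\label{s5}

We say that a limit model \emph{generates} a function on $[0,T]$ if this function
has the form $\sum_ix_iU_i$ with all $x_i\ge0$. Note that the functions
$\gamma_i$ and $U_i$ do not change when we add regimes that cannot be reached
from the existing ones. The first lemma adapts the classical approximation of a
measure by mixtures of Erlang distributions, cf.\ \S III.4 of \cite{asmussen}.

\begin{lemma}\label{increasing}
Every continuous nondecreasing function $\varphi$ on $[0,T]$ with $\varphi(0)=0$
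is a uniform limit of functions generated by limit models with nonnegative
drifts.
\end{lemma}

\begin{Proof}
Let $n\ge2$ and $N:=\lceil nT\rceil$. Take the regimes $-1,0,1,\ldots,N$, where
$-1$ is absorbing and each $i\ge0$ jumps to $i-1$ at rate $n$. Let $v_0:=n(n-1)$
and $\mu(1):=1$, and let all other $v_i$ and $\mu(i)$ vanish. Denoting Laplace
transforms by a tilde, we get from \eqref{gamma}
\[
\tilde\gamma_0(z)=\frac{n(n-1)}{z(z+n)},\qquad
\tilde\gamma_1(z)=\frac{n}{z+n-1}\,\tilde\gamma_0(z).
\]
We have $\psi_1=\gamma_1\ge0$ and $\psi_i=nU_{i-1}\ge0$ for $i\ge2$. So the
maximum in \eqref{Urec} is attained at $w=s$, and
\[
\tilde U_i(z)=\frac1z\cdot\frac{n-1}{z+n-1}\left(\frac n{z+n}\right)^{i+1},
\qquad i=1,\ldots,N.
\]
Thus $U_i$ is the distribution function of a sum $S_i$ of $i+2$ independent
exponential variables, and $\E[(S_i-i/n)^2]=O(1/n)$ uniformly in $i\le N$. Extend
$\varphi$ by a constant beyond $T$, and let
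$x_i:=\varphi(i/n)-\varphi((i-1)/n)$. As $n\to\infty$, the measures
$\sum_{i=1}^Nx_i\P(S_i\in ds)$ converge weakly to $d\varphi$. Since $\varphi$ is
continuous, their distribution functions $\sum_{i=1}^Nx_iU_i$ converge to
$\varphi$ uniformly.
\end{Proof}

\begin{lemma}\label{general}
Every continuous function $\Psi\ge0$ on $[0,T]$ with $\Psi(0)=0$ is a uniform
limit of functions generated by limit models with exactly one negative drift.
\end{lemma}

\begin{Proof}
We may assume that $\Psi$ is smooth and vanishes near $0$. Fix $K>\|\Psi'''\|$,
and let $\varphi(s):=\Psi'(s)+Ks^2/2$. Then $\varphi(0)=0$ and
$\varphi'(s)=\Psi''(s)+Ks\ge0$. Given $\eta>0$, Lemma~\ref{increasing} provides a
limit model with nonnegative drifts, and weights $x_i\ge0$, such that
$\|\sum_ix_iU_i-\varphi\|\le\eta$.

For $\delta>0$ we add two regimes. The regime $\dagger$ is absorbing, with
$\mu(\dagger)=0$ and $v_\dagger=K$, so that $\gamma_\dagger(s)=Ks$ and
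$U_\dagger=0$. The regime $*$ has $\mu(*)=-\delta$ and $v_*=0$. It jumps to
$\dagger$ at rate $\delta$, and to each old regime $i$ at rate $\delta^2x_i$. As
$\delta\to0$ we have $q_*=O(\delta)$, and \eqref{gamma} gives
$\gamma_*(s)=\delta Ks^2/2+O(\delta^2)$. Therefore
\[
\delta^{-2}\psi_*(s)=\sum_ix_iU_i(s)-\frac{Ks^2}2+O(\delta),
\]
which is within $\eta+O(\delta)$ of $\Psi'(s)$, uniformly on $[0,T]$. By
\eqref{Urec}, $\delta^{-2}U_*(s)$ is within $\eta T+O(\delta)$ of
\[
\max_{0\le w\le s}\big(\Psi(s)-\Psi(s-w)\big)=\Psi(s),
\]
where we used $\Psi\ge0=\Psi(0)$. It remains to take $\eta$, and then $\delta$,
small.
\end{Proof}

We now prove Theorem~\ref{allcurves}. Let $b$ be one of the curves
$b^1,\ldots,b^k$, and let $\Psi(s):=b(T-s)-1$. By Lemma~\ref{general} in case
$(i)$, and by Lemma~\ref{increasing} in case $(ii)$, we find a limit model and
weights $x_i\ge0$ with $\|\sum_ix_iU_i-\Psi\|<\varepsilon$. Add a regime $o$ with
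$\mu(o)=0$ and $v_o=1$, which jumps to each $i$ at rate $x_i$. In
\eqref{formula} we then have
\[
c_o=1+\sum_ix_iU_i.
\]
Take $\sigma^2(i)=2\lambda v_i$ for $i\in\cH$, and $\sigma^2(i)=1+\mu(i)^+$
otherwise. For large $\lambda$ this model is admissible, and
$\|b_D(\cdot,o)-b\|<\varepsilon$ by Theorem~\ref{limit}.

Next, form the disjoint union of the $k$ models obtained in this way, and label
their regimes $o$ by $1,\ldots,k$. The number of negative drifts is $k$ in case
$(i)$ and $0$ in case $(ii)$. Finally, replace every zero drift and every zero
transition rate with a small positive number. The generator becomes irreducible
and the model remains admissible. By Theorem~\ref{structure}, the strict
inequalities $\|b_D(\cdot,j)-b^j\|<\varepsilon$ are preserved. \hfill$\square$

\section{Proofs of Theorems~\ref{two} and \ref{three}}\label{s6}

\noindent{\em Proof of Theorem~\ref{two}.}
$(i)$ We show that the gain from waiting in regime $1$ is too small to pay for
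any waiting in regime $2$. Let
\[
\omega:=\frac{q_1}{q_1-\mu_1},\qquad
\kappa:=1+\frac{2\mu_1+\sigma_1^2}{2q_1}>1.
\]
Then $\omega-1=\omega\mu_1/q_1$, and \eqref{criterion} reads
$|\mu_2|\ge q_2(\omega-1)\kappa$. The vector $x:=(\omega,1)$ therefore satisfies
$(Q+\diag\mu)x\le0$, so that $Y_rx_{\beta_r}$ is a supermartingale. It dominates
$Y_r$, whence $p_1(s,a)\ge1-\omega/a$. Using
$g_1(s,a)\le g_1(s,1)+(a-1)p_1(s,a)$ and $\sigma_1^2>\mu_1>0$, we find
\[
-h_1(s,a)\le\mu_1\big(g_1(s,1)-p_1(s,a)\big)
\le\mu_1\Big(g_1(s,1)-1+\frac\omega a\Big).
\]
The right hand side is positive and nondecreasing in $s$. Let $\zeta$ be the
first jump time of $\beta$, and let $I(s):=\int_0^su_2(r,1)\,dr$. By \eqref{dp}
with $\rho=s$,
\begin{equation}\label{u1a}
u_1(s,1)\le\frac{\mu_1}{q_1}\Big(g_1(s,1)-1+\omega\,\E_1[1/X^1_\zeta]\Big)
+q_1I(s).
\end{equation}
We have $\hat Y_s\le\hat Y_\zeta+(\hat Y_{\zeta,\zeta+s}-Y_\zeta)$ and
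$\E_1[Y_\zeta]=\omega$. The strong Markov property then gives
\begin{equation}\label{g1}
g_1(s,1)\le\E_1[\hat Y_\zeta]+\omega\big(g_2(s,1)-1\big).
\end{equation}
By the Wiener--Hopf factorization, cf.\ Chapter~VI of \cite{bertoin},
$\hat Y_\zeta$ and $X^1_\zeta$ are independent under $\P_1$, and
$\log X^1_\zeta$ is exponential with parameter $\alpha>0$ given by
$\sigma_1^2\alpha(\alpha+1)/2=q_1+\mu_1\alpha$. Hence
$\E_1[1/X^1_\zeta]=\alpha/(\alpha+1)$ and
$\E_1[\hat Y_\zeta]=\omega(\alpha+1)/\alpha$, so that
\[
\E_1[\hat Y_\zeta]+\omega\,\E_1[1/X^1_\zeta]-1
=\omega\Big(2+\frac1{\alpha(\alpha+1)}\Big)-1
\le\omega\Big(2+\frac{\sigma_1^2}{2q_1}\Big)-1=\omega\kappa.
\]
Together with \eqref{u1a}, \eqref{g1} and $g_2\ge1$, this yields
\[
u_1(s,1)\le(\omega-1)\big(\kappa+g_2(s,1)-1\big)+q_1I(s)
\le(\omega-1)\kappa\,g_2(s,1)+q_1I(s).
\]
By \eqref{criterion} we obtain
$f_2(s,1)\le q_2u_1(s,1)-|\mu_2|g_2(s,1)\le q_1q_2I(s)$.
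Lemma~\ref{tests}$(b)$ with $\eta=s$ gives $u_2(s,1)\le q_1q_2T\,I(s)$. By
Gronwall's lemma $u_2\equiv0$, that is, $b_2\equiv1$.

It follows that $f_1=-h_1$, which is nondecreasing in $s$. By \eqref{dp} with
$\rho=s$, so are $u_1$ and $b_1$. For $s>0$ we have $f_1(s,1)=\mu_1g_1(s,1)>0$,
hence $b_1(s)>1$ by Lemma~\ref{tests}$(a)$.

\medskip\noindent
$(ii)$ By a change of time it suffices to treat one value of $T$. Let
\[
F(s,a):=\Phi\big(1+2A(1-e^{-s}),a\big)-\delta(s-1+e^{-s}).
\]
As $1+2A(1-e^{-1})>A$, we can fix $\delta\in(0,1)$ such that $F(1,A)>0$. Let
$K:=\Phi(1+2A,1)+2$, so that $F(s,1)\le K-1-\delta s$, and let $T:=4K/\delta>1$.
For $\varepsilon>0$, consider the models
\[
q_1=2A+1,\quad q_2=\varepsilon,\qquad
\mu^\lambda=(2A,-\delta/\lambda),\qquad
(\sigma^\lambda)^2=(2\lambda,1/\lambda),
\]
which are admissible for $\lambda>A$. Their limit model has $\mu=(2A,0)$ and
$v=(1,0)$. Thus $U_1=U_2=0$ and $c_1=1+2A\gamma_1$, where
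\[
\gamma_1'=1-\gamma_1+(2A+1)\gamma_2,\qquad
\gamma_2'=\varepsilon(\gamma_1-\gamma_2).
\]
By Lemma~\ref{gp} and \eqref{uPhi}, as $\lambda\to\infty$,
\[
\frac{f_2(s,a)}\varepsilon
=u_1(s,a)-\frac{a\,p_2(s,a)+\delta g_2(s,a)}{\varepsilon\lambda}
\longrightarrow
\Phi\big(1+2A\gamma_1(s),a\big)-\frac{\delta\gamma_2(s)}\varepsilon.
\]
As $\varepsilon\to0$ we have $\gamma_1(s)\to1-e^{-s}$ and
$\gamma_2(s)/\varepsilon\to s-1+e^{-s}$, so the last expression tends to
$F(s,a)$. Both limits are uniform on $[0,T]\times[1,A]$. Taking $\varepsilon$
small and then $\lambda$ large, we get
\[
f_2(1,A)>0\qquad\text{and}\qquad
f_2(s,1)\le\varepsilon(K-\delta s),\quad s\in[0,T].
\]
The first inequality gives $b_2(1)>A$. For $s\in[T/2,T]$ we have
$K\le\delta s/2$, and the second one gives, for $0\le w\le s$,
\[
\int_0^we^{-\varepsilon r}f_2(s-r,1)\,dr
\le\varepsilon\delta\int_0^we^{-\varepsilon r}\Big(r-\frac s2\Big)dr
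\le\varepsilon\delta e^{-\varepsilon s/2}\int_0^w\Big(r-\frac s2\Big)dr\le0.
\]
By Lemma~\ref{tests}$(b)$ with $\eta=s$, we have $b_2(s)=1$ for all
$s\in[T/2,T]$. \hfill$\square$

\bigskip\noindent{\em Proof of Theorem~\ref{three}.}
Consider first the limit model with $\mu=(-1,4,0)$ and $v=(0,0,1)$. Equation
\eqref{gamma} reads
\[
\gamma_1'=-4\gamma_1+\gamma_2+2\gamma_3,\qquad
\gamma_2'=-4\gamma_2+8\gamma_3,\qquad
\gamma_3'=4\gamma_1-4\gamma_3+1.
\]
With $P(z):=(z+6)^2+4$, the Laplace transforms of $\gamma_1$ and $\gamma_2$ are
\[
\tilde\gamma_1(z)=\frac{2(z+8)}{z^2P(z)},\qquad
\tilde\gamma_2(z)=\frac{8(z+4)}{z^2P(z)}.
\]
Since $\psi_2=4\gamma_2\ge0$, \eqref{Urec} gives
$\tilde U_2(z)=4\tilde\gamma_2(z)/(z+8)$. The function $\psi_1=U_2-\gamma_1$
therefore has transform
\[
\frac{32(z+4)-2(z+8)^2}{z^2(z+8)P(z)}=-\frac2{(z+8)P(z)},
\]
so that it equals
\begin{equation}\label{wave}
W(s):=\frac14e^{-6s}\big(\cos2s-\sin2s-e^{-2s}\big).
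\end{equation}
We have $W(k\pi)>0>W((k+1/2)\pi)$ for all $k\ge1$.

\medskip\noindent
$(i)$ Replace $v$ with $(\varepsilon,0,1)$, so that $1\in\cH$. The relations
$\psi_2=4\gamma_2$ and $\psi_1=U_2-\gamma_1$ still hold, and $\gamma$ and $U_2$
are linear in $v$. Hence $\psi_1=W+O(\varepsilon)$ on $[0,T]$. For small
$\varepsilon$ we get
\[
c_1(k\pi)=1+\psi_1(k\pi)/\varepsilon>A,\qquad\psi_1((k+1/2)\pi)<0,
\qquad k=1,\ldots,N.
\]
By Theorem~\ref{limit}, we can take
$\sigma^2=(2\varepsilon\lambda,5,2\lambda)$ with $\lambda$ large.

\medskip\noindent
$(ii)$ Keep $v=(0,0,1)$. Then $c_3=1+4U_1$, where
\[
U_1(s)=\max_{0\le w\le s}\int_0^we^{-3r}W(s-r)\,dr.
\]
We have $U_1(\pi)>0$ because $W(\pi)>0$, and $U_1(s)\le e^{-3s}$ because
$|W(s)|\le e^{-6s}$. Fix $T>\pi$ with $U_1(T)<U_1(\pi)$. By Theorem~\ref{limit},
for $\sigma^2=(1,5,2\lambda)$ with $\lambda$ large we have
$b_3(\pi)>b_3(T)\ge1=b_3(0)$. By Theorem~\ref{structure}, this remains true when
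$\mu(3)$ is a small positive number. \hfill$\square$

\section{Examples}\label{s7}

\noindent$(i)$ Constant drift.

\noindent
For $m=1$ and $v_1=1$, \eqref{gamma} and \eqref{psi} give
$\psi_1(s)=e^{\mu s}-1$. For fixed $\mu>0$, the boundary of \cite{dtp} thus
satisfies
\[
\lim_{\sigma\to\infty}b_D(t)=e^{\mu(T-t)},
\]
uniformly on $[0,T]$. The limiting rule is to sell when the running maximum
$\hat Y_{0,t}$ reaches the expected terminal price $e^{\mu(T-t)}Y_t$.

\medskip\noindent$(ii)$ Drifts of mixed signs.

\noindent
The example in Section~5$(ii)$ of \cite{lp2} has $T=0.5$ and
\[
\mu=(0.2,-0.2),\qquad\sigma=(0.5,0.3),\qquad
Q=\left[\begin{array}{rr}-2.5&2.5\\2&-2\end{array}\right].
\]
It is admissible, and the right hand side of \eqref{criterion} equals
\[
\frac{2\times0.2}{2.3}\left(1+\frac{0.4+0.25}5\right)=\frac{113}{575}
<\frac15=|\mu(2)|.
\]
By Theorem~\ref{two}$(i)$, for every horizon one sells at once in regime $2$, and
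$b_D(\cdot,1)$ is nonincreasing. The rise of $b_D(\cdot,1)$ and the crossing of
the boundaries reported in Figure~4 of \cite{lp2} are therefore numerical
artifacts. The authors of \cite{lp2} do point out that testing the equality $V=G$
is unstable in this example.

\medskip\noindent$(iii)$ Crossing boundaries.

\noindent
The same figure is used in \cite{lp2} to argue that the boundaries need not be
ordered, as they are assumed to be in Buffington and Elliott \cite{be} for
American options. This conclusion is correct, already for two regimes with
positive drifts. Take $q_1=q_2=1$, $\mu=(2,1)$ and $v=(1,\varepsilon)$, so that
$c_j=1+\mu(j)\gamma_j/v_j$. As $\varepsilon\to0$, $c_2(T)$ tends to infinity
while $c_1(T)$ stays bounded, so we can fix $\varepsilon$ with $c_2(T)>c_1(T)$.
On the other hand $c_j(s)=1+\mu(j)s+O(s^2)$, hence $c_1(s)>c_2(s)$ for small
$s>0$. By Theorem~\ref{limit}, the two boundaries cross when
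$\sigma^2=(2\lambda,2\varepsilon\lambda)$ and $\lambda$ is large.

\end{document}
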